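# Lotsizing with Backlogging Is NP-Hard with Two Batch Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that single item lotsizing with backlogging, which is solvable in $O(n^3)$ time when all batches have the same size, is NP-hard when there are two batch sizes. The sizes are part of the input, all numbers are written in binary, and the costs are time-dependent. The result holds for both the discrete and the general problem, even if the two sizes alternate, the number of installable batches is unrestricted, and the costs satisfy the Wagner-Whitin property. With no complexity assumption, we also show that linear extended formulations of these instances need $2^{\Omega(\sqrt n)}$ inequalities.

The same method shows that both problems with backlogging are NP-hard when at most one batch can be installed per period and all batch sizes are powers of two.

**Keywords:** lotsizing, complexity, batch sizes, backlogging, extended formulations.

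## 1 Introduction

A lotsizing plan meets the demands for one item over $n$ periods, either on time, from stock, or late. Capacity is bought in batches. In period $t$ a batch has size $C_t$, and at most $m_t$ batches can be installed. In the discrete problem every installed batch must be filled. Installation, production, stock and backlog all have linear costs.

The case of one batch size is well understood. Pochet and Wolsey [15] solve it in polynomial time without backlogging and without bounds $m_t$. Van Vyve [16] allows both, and obtains running times of $O(n^3)$ for the general problem and $O(n^2)$ for the discrete problem. These bounds do not depend on the number of batches, which may be exponential in the length of the input. For constant capacity with backlogging he also gives an extended formulation of size $O(n^3)$ [17].

With arbitrary sizes the problem contains the knapsack problem. Its NP-hardness is due to Florian et al. [7] and Bitran and Yanasse [3] for one batch per period, and to Akbalik and Rapine [1] for an unrestricted number of batches. Heeger and Hermelin [9] prove that a closely related scheduling problem is W[1]-hard in the number of different sizes. In all these reductions the number of sizes is unbounded.

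The known results for a few sizes, or for sizes that divide one another, are positive. Jaruphongsa et al. [10] solve special cases with two delivery modes. Koca et al. [12] treat production costs with a fixed number of breakpoints, and Mehiri et al. [13] treat a fixed number of capacity levels with one batch per period. Conforti et al. [4] give a compact formulation of the mixing set, a relaxation of lotsizing, with divisible capacities.

We show that, unless P = NP, the polynomial algorithms of [16] for backlogging extend neither to two sizes nor to divisible sizes. The reduction is from the maximum cut problem. We store a binary word in the digits of the stock level. Backlogging lets us charge the product of a digit with the sum of all lower digits, and combinations of these charges force one part of the word to copy another. Checking a copy requires a quadratic function, which is evaluated on further and shorter copies.

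Three ingredients have precedents. Sums of the products just described are the half-products of Badics and Boros [2], although here the weights must grow geometrically, which rules out a direct encoding of a partition problem. Copies protected by a hierarchy of weights appear in the parametric shortest path construction of Carstensen [5]. Nguyen and Pak [14] use continued fractions to prove hardness with a fixed number of coefficients.

Section 2 fixes the notation and shows how to impose side constraints through the costs. Section 3 constructs a hard family of functions of binary words. Sections 4 and 5 realize these functions with two batch sizes and with powers of two respectively. We end with some open questions.

## 2 Preliminaries

The data of period $t$ are the demand $d_t\in Z_+$, the positive integer batch size $C_t$, the bound $m_t\in Z_+$, and the unit costs $f_t,p_t,h_t,g_t$ of batches, production, stock and backlog. The corresponding variables are $y_t,x_t,s_t,r_t$. As in [16], we write $d_{kl}=\sum_{t=k}^l d_t$ and $(x)^+=\max(x,0)$. Problem $LSB$ is

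$$\min \sum_{t=1}^n (f_ty_t+p_tx_t+h_ts_t+g_tr_t),$$
$$s_t-r_t=x_{1t}-d_{1t},\qquad x_t\le C_ty_t,\qquad y_t\in\{0,\dots,m_t\}\qquad (1\le t\le n),$$
$$x,s,r\ge 0,\qquad s_n=r_n=0.$$

The discrete problem $DLSB$ has the additional constraints $x_t=C_ty_t$. We call $s_t-r_t$ the *net stock*. All our instances have $p=0$ and $h,g\ge0$, so their costs satisfy the Wagner-Whitin property.

We use two known results.

**Proposition 1** [8] *Given a graph $(\{1,\dots,\nu\},\mathcal E)$, it is NP-hard to minimize $\sum_{kl\in\mathcal E}(2z_kz_l-z_k-z_l)$ over $z\in\{0,1\}^\nu$.* ∎

**Proposition 2** [6, 11] *Every linear extended formulation of the correlation polytope $\mathrm{conv}\{zz^T:z\in\{0,1\}^\nu\}$ has at least $1.5^\nu$ inequalities.* ∎

A *restricted instance* is an instance of $DLSB$ with $p=0$, $h,g\ge0$ and rational $f$ of arbitrary sign, together with a set of *fixings*. Each fixing has one of the forms $s_t=0$, $r_t=0$, $y_t=0$ or $m_t-y_t=0$.

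**Lemma 3** *Given a feasible restricted instance, one can compute in polynomial time nonnegative integer costs, with $p=0$, for which $DLSB$ and $LSB$ without fixings both have the optimal value of the restricted instance, up to a known positive factor and a known additive constant. The data $d,C,m$ are unchanged.*

**Proof.** Scale the costs to integers. Let $F=\sum_t|f_t|m_t$ and $H=d_{1n}\sum_t(h_t+g_t)$. Every solution of $LSB$ costs at least $-F$. Decreasing $s_t$ and $r_t$ by their minimum preserves the fixings and makes both at most $d_{1n}$. Hence the restricted optimum is at most $F+H$.

Let $\Omega=2F+H+1$ and $K=\Omega+\max_t|f_t|$. Add to the objective $\Omega$ times the left-hand side of each fixing, and also add

$$K\sum_tC_ty_t=Kd_{1n}+K\sum_t(C_ty_t-x_t).$$

All cost coefficients are now nonnegative. Apart from the constant $Kd_{1n}$, solutions of the restricted instance keep their cost, and every other integer solution of $LSB$ costs at least $\Omega-F>F+H$. Both problems have an integer optimal solution, because for fixed $y$ they are minimum cost flow problems with integer data. ∎

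Once the costs are nonnegative, the condition $s_n=r_n=0$ can be replaced by large values of $h_n$ and $g_n$. Our NP-hardness results therefore also hold with a free final stock, as in the discrete model of [16].

## 3 Building Blocks

Fix $\nu\ge2$ and let $N=(\nu+1)(\nu+2)/2$. Partition $\{1,\dots,N\}$ into consecutive *blocks* $I_0,\dots,I_\nu$, where

$$I_j=\{c_j+1,\dots,c_j+\ell_j\},\qquad \ell_j=\nu+1-j.$$

A *word* is a vector $\xi\in\{0,1\}^N$.

**Definition 1** *Block $j\ge1$ is reflected in $\xi$ if $\xi_{c_j+k}=\xi_{c_j+1-k}$ for $1\le k\le\ell_j$. A word is $j$-regular if blocks $j,\dots,\nu$ are all reflected, and regular if it is $1$-regular. Every word is $(\nu+1)$-regular.*

A reflected block repeats the preceding block backwards, omitting the first digit of that block. Any assignment of the $\nu$ digits of $I_1$ extends to a regular word.

**Example 1** *For $\nu=3$ the regular words are*

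$$(\ast,z_3,z_2,z_1\mid z_1,z_2,z_3\mid z_3,z_2\mid z_2),$$

*where $\ast$ is an arbitrary digit.*

Each position has two weights. The first increases along the word, and the second decreases at almost exactly the same rate.

**Definition 2** *Positive integers $\delta_1,\dots,\delta_N,q_1,\dots,q_N$ are admissible if $\delta_{i+1}\ge\frac72\delta_i$ and $q_i\ge\frac72q_{i+1}$ for $i<N$, and if, with $\lambda_j=\delta_{c_j}/q_{c_j+1}$,*

$$|\delta_{c_j+1-k}-\lambda_jq_{c_j+k}|\le\frac{\delta_1^2}{20N\delta_N}\qquad(1\le j\le\nu,\ 1\le k\le\ell_j).\tag{1}$$

Fix admissible weights. In this section, polynomial time means polynomial in $\nu$ and in the encoding length of the weights. Let

$$S_i=\sum_{k\le i}\delta_k\xi_k,\qquad D_i=\sum_{k\le i}\delta_k,$$

with $S_0=D_0=0$. Summing geometric series gives

$$D_{i-1}\le\tfrac25\delta_i,\qquad \sum_{k=i+1}^Nq_k\le\tfrac25q_i.\tag{2}$$

Let $\mathcal L$ be the rational vector space of functions of $\xi$ spanned by $1$, the $\xi_i$ and the $\xi_iS_{i-1}$. Define also

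$$T_j=\xi_{c_j+1}\sum_{k=2}^{\ell_j}q_{c_j+k}\,\xi_{c_j+k}.$$

Let $\mathcal C$ be the cone of functions $L+\sum_{j=0}^\nu w_jT_j$ with $L\in\mathcal L$ and rational $w_j\ge0$. Such a function is given by its coefficients. These are the functions that we will realize as lotsizing costs.

When a block $j\ge1$ is fixed, we write $c=c_j$, $\ell=\ell_j$ and, for $1\le k\le\ell$,

$$z_k=\xi_{c+k},\qquad v_k=\xi_{c+1-k},\qquad \alpha_k=\delta_{c+1-k},\qquad \beta_k=\alpha_k+\delta_{c+k}.$$

Block $j$ is reflected exactly when $z=v$. We will use twice the identity

$$z_lS_{c+l-1}=z_lS_c+\sum_{k<l}\delta_{c+k}z_kz_l.\tag{3}$$

The first lemma says that products of digits can be evaluated in $\mathcal L$ if the later blocks are correct copies.

**Lemma 4** *For $1\le j\le\nu$ and $1\le k<l\le\ell_j$, one can compute in polynomial time functions $P^j_{kl}\in\mathcal L$ such that*

*(i) $P^j_{kl}=z_kz_l$ on $j$-regular words;*

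*(ii) if $k\ge2$, then $P^j_{kl}=z_kz_l$ on $(j+1)$-regular words;*

*(iii) $\beta_1|P^j_{1l}-z_1z_l|\le\delta_N$ on $(j+1)$-regular words.*

**Proof.** We use downward induction on $j$. For $j=\nu$ there is no pair $k<l$.

Let $j<\nu$. If block $j+1$ is reflected and $k\ge2$, then $z_k$ is digit number $\ell+1-k$ of block $j+1$. For $k\ge2$ we therefore set $P^j_{kl}=P^{j+1}_{\ell+1-l,\,\ell+1-k}$. Property (i) for $j+1$ gives (ii), and hence (i) for these pairs.

For $k=1$, define

$$\beta_1P^j_{1l}=z_lS_{c+l-1}-v_lS_{c-l}-\alpha_lz_l-\sum_{k=2}^{l-1}\beta_kP^j_{kl}.$$

This function is in $\mathcal L$. On a $(j+1)$-regular word, (3) and (ii) give

$$\beta_1(P^j_{1l}-z_1z_l)=z_lS_c-\Big(v_lS_{c-l}+z_l\sum_{k\le l}\alpha_kz_k\Big).$$

Both $z_lS_c$ and the expression in parentheses lie in $[0,D_c]$. Since $c<N$, we have $D_c\le\delta_N$, which proves (iii). If moreover $z=v$, the expression in parentheses equals $z_lS_c$, which proves (i).

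Passing from $j+1$ to $j$ multiplies a common denominator of the coefficients by $\beta_1$, and a bound on their absolute values by $O(N\delta_N)$. All numbers thus have polynomial length. ∎

To check block $j$ we may use the products of Lemma 4(ii), but we may not rely on those involving $z_1$. The function $T_j$ supplies almost exactly the one combination of them that is needed.

**Lemma 5** *For $1\le j\le\nu$, one can compute in polynomial time a function $E_j\in\mathcal C$ with the following property. On a $(j+1)$-regular word, $E_j=0$ if block $j$ is reflected, and $E_j\ge1/10$ otherwise.*

**Proof.** Let $Z=\sum_k\alpha_kz_k$, $V=\sum_k\alpha_kv_k$ and $G=S_{c-\ell}$, so that $S_c=G+V$. Consider

$$E=(Z-V)(Z-V-2G)=Z^2-2ZS_c+(S_c^2-G^2).$$

If $z=v$, then $E=0$. Otherwise let $k$ be the first index with $z_k\ne v_k$. If $k=\ell$, then $|Z-V|=\alpha_\ell$. If $k<\ell$, then (2) gives $|Z-V|\ge\frac35\alpha_k\ge\alpha_\ell$. Since also $0\le G\le\frac25\alpha_\ell$, we obtain

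$$E\ge\alpha_\ell^2/5\ge\delta_1^2/5\qquad\text{if }z\ne v.\tag{4}$$

Now expand $E$, using (3) and $S_i^2-S_{i-1}^2=2\delta_i\xi_iS_{i-1}+\delta_i^2\xi_i$. This yields

$$E=L_0+2\sum_{k<l}\alpha_l\beta_kz_kz_l,$$

where

$$L_0=\sum_{l=1}^{\ell}\big(\alpha_l^2z_l-2\alpha_lz_lS_{c+l-1}\big)+\sum_{i=c-\ell+1}^{c}\big(2\delta_i\xi_iS_{i-1}+\delta_i^2\xi_i\big)\in\mathcal L.$$

Put $\varepsilon_l=\alpha_l-\lambda_jq_{c+l}$ and define

$$E_j=L_0+2\sum_{2\le k<l}\alpha_l\beta_kP^j_{kl}+2\beta_1\lambda_jT_j+2\beta_1\sum_{l\ge2}\varepsilon_lP^j_{1l}.$$

The coefficient of $T_j$ is positive, so $E_j\in\mathcal C$. On a $(j+1)$-regular word, Lemma 4(ii) gives

$$E_j-E=2\sum_{l\ge2}\varepsilon_l\,\beta_1(P^j_{1l}-z_1z_l).$$

If block $j$ is reflected, this difference vanishes by Lemma 4(i), and $E_j=0$. Otherwise its absolute value is at most $\delta_1^2/10$, by (1) and Lemma 4(iii). Then (4) gives $E_j\ge\delta_1^2/10\ge1/10$. ∎

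**Proposition 6** *One can compute in polynomial time a function $E^*\in\mathcal C$ that is zero on regular words and at least $1$ on all other words.*

**Proof.** From the coefficients of the $E_j$, compute an integer $\Gamma$ such that $|E_j(\xi)|\le\Gamma$ for all $j$ and $\xi$. Let $W=10(\nu\Gamma+1)$ and $E^*=\sum_{j=1}^\nu W^jE_j$. On a regular word every term is zero.

For any other word, let $j$ be the last block that is not reflected. By Lemma 5, $E_i=0$ for $i>j$ and $E_j\ge1/10$. Therefore $E^*\ge W^j/10-\nu\Gamma W^{j-1}=W^{j-1}\ge1$. ∎

**Corollary 7** *Given a graph on $\nu$ vertices, one can compute in polynomial time a function $\Phi\in\mathcal C$ whose minimum over all words is the minimum in Proposition 1.*

**Proof.** Identify $z_1,\dots,z_\nu$ with the digits of $I_1$, and replace each product $z_kz_l$ in the objective of Proposition 1 by $P^1_{kl}$. The resulting function $L\in\mathcal L$ equals that objective on regular words. Compute a bound $\Gamma'$ on $|L|$ and take $\Phi=L+(2\Gamma'+1)E^*$. Its minimum is attained at a regular word, and every $z$ occurs in a regular word. ∎

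## 4 Problems with Two Batch Sizes

### 4.1 The Batch Sizes

Let $U_0=0$, $U_1=1$ and $U_{k+1}=4U_k-U_{k-1}$. With $\rho=2+\sqrt3$ we have

$$U_k=\frac{\rho^k(1-\rho^{-2k})}{\rho-\rho^{-1}},\qquad U_lU_{k+1}-U_{l+1}U_k=U_{l-k}\quad(l\ge k).\tag{5}$$

In particular $\frac72U_k\le U_{k+1}\le4U_k$ for $k\ge1$. The two batch sizes and the weights are

$$a=U_{5N},\qquad b=U_{5N+1},\qquad \delta_i=U_{2N+i},\qquad q_i=U_{3N+1-i}\qquad(0\le i\le N+1).$$

Then $D_N<a<b$, and (5) gives

$$aq_i-bq_{i+1}=\delta_i.\tag{6}$$

So exchanging $q_{i+1}$ batches of size $b$ for $q_i$ batches of size $a$ raises the stock by $\delta_i$. All possible exchanges are described by the lattice

$$\Lambda=\{(u,\,au-bu'):u,u'\in Z\}.$$

**Lemma 8** *The weights $\delta_1,\dots,\delta_N,q_1,\dots,q_N$ are admissible. Moreover, for $1\le i\le N$, the origin is the only point $(u,\Delta)\in\Lambda$ with $|u|\le2q_i$ and $|\Delta|\le\delta_i/2$.*

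**Proof.** The growth conditions were noted above. To verify (1), substitute (5) in

$$\frac{\lambda_jq_{c+k}}{\delta_{c+1-k}}=\frac{\delta_c\,q_{c+k}}{\delta_{c+1-k}\,q_{c+1}},\qquad c=c_j.$$

The powers of $\rho$ cancel. Hence this ratio lies between $(1-\theta)^2$ and $(1-\theta)^{-2}$, where $\theta=\rho^{-4N}\le160^{-N}$. It differs from $1$ by at most $3\theta$, so the left-hand side of (1) is at most $3\theta\delta_N$. Now (1) follows from

$$60N(\delta_N/\delta_1)^2\le60N\cdot16^{N-1}\le160^N.$$

By (5), $q_i^2-q_{i-1}q_{i+1}=1$. Together with (6), this shows that $(q_{i-1},\delta_{i-1})$ and $(q_i,\delta_i)$ form a basis of $\Lambda$. Let $(u,\Delta)\ne0$ have integer coordinates $\mu,\mu'$ in this basis. If $|\mu|\ge|\mu'|$, then $|u|\ge q_{i-1}-q_i>2q_i$. Otherwise $|\Delta|\ge\delta_i-\delta_{i-1}>\delta_i/2$. ∎

**Example 2** *The mechanism is already visible with the sizes $U_4=56$ and $U_5=209$. There are exactly two ways to produce between $835$ and $841$ units in full batches: $4\cdot209=836$ and $15\cdot56=840$. A narrow window for the stock thus leaves one binary choice, of weight $U_2=4$.*

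### 4.2 Writing and Erasing a Word

We build a restricted instance as a sequence of *moves* of four periods each. A move changes a quantity $\sigma$, the *level*, into a new level $\sigma'$. It has three integer parameters: an amount $e\ge b$, a ceiling $D\in[0,D_N]$ and a threshold $\kappa\in[0,D]$.

Let $D^-$ be the ceiling of the preceding move. The move starts with net stock $\sigma-D^-$, where $\sigma=D^-=0$ for the first move. Its periods are as follows.

| Period | Batch size | Batches | Demand | Net stock at the end | Fixings |
|---|---|---|---|---|---|
| 1 | $b$ | $y^b$ | $b-D^-$ | $\sigma+b(y^b-1)$ | none |
| 2 | $a$ | $y^a$ | $e-b$ | $\sigma'$ | $r=0$ |
| 3 | $b$ | $0$ | $\kappa$ | $\sigma'-\kappa$ | $y=0$ |
| 4 | $a$ | $0$ | $D-\kappa$ | $\sigma'-D$ | $y=0,\ s=0$ |

All demands are nonnegative. A choice of $y^a,y^b\in Z_+$ is compatible with the fixings exactly when

$$\sigma'=\sigma+ay^a+by^b-e\in[0,D].\tag{7}$$

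The instance consists of the following moves.

- For $i=1,\dots,N$, a *writing move* with $e=bq_{i+1}$, $D=D_i$ and $\kappa=\delta_i$.
- Then, for $j=\nu,\nu-1,\dots,0$, two *erasing moves* with $e=aq_{c_j+1}$ and $\kappa=0$. The first has ceiling $D_N$ and the second has ceiling $D_{c_j}$.

The erasing moves satisfy $e\ge4a\ge b$. The last ceiling is $D_0=0$, so the final net stock is zero. The number of periods is

$$n=4(N+2\nu+2)=2(\nu+1)(\nu+6).$$

We set $m_t=d_{1n}$ for all $t$, so these bounds never restrict production.

**Lemma 9** *If writing move $i$ starts at a level $\sigma\in[0,D_{i-1}]$, its feasible choices are exactly*

$$(y^a,y^b)=\big(\xi_iq_i,\ (1-\xi_i)q_{i+1}\big),\qquad\xi_i\in\{0,1\},$$

*and they give $\sigma'=\sigma+\delta_i\xi_i$.*

**Proof.** Both choices satisfy (7), by (6). Conversely, take a feasible choice and let

$$\Delta=\sigma'-\sigma=ay^a-b(q_{i+1}-y^b).$$

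Then $(y^a,\Delta)\in\Lambda$. We have $ay^a\le bq_{i+1}+\Delta<aq_i+a$, so $0\le y^a\le q_i$. Also $-D_{i-1}\le\Delta\le\delta_i+D_{i-1}$. By (2), there is $\xi_i\in\{0,1\}$ with $|\Delta-\xi_i\delta_i|\le\delta_i/2$. Lemma 8 now gives $(y^a,\Delta)-\xi_i(q_i,\delta_i)=0$, and the value of $y^b$ follows from (6). ∎

The writing moves therefore select an arbitrary word $\xi$, and the level after move $i$ is $S_i$. In periods 1 and 3 of that move, the smallest possible values of the stock are respectively

$$(1-\xi_i)\big(S_{i-1}+b(q_{i+1}-1)\big)\qquad\text{and}\qquad\xi_iS_{i-1}.\tag{8}$$

This is where backlogging creates products. For one value of $\xi_i$ the net stock is negative, and the holding cost then does not depend on $S_{i-1}$.

The erasing moves create the functions $T_j$.

**Lemma 10** *Let $i=c_j+1$, and suppose that the two erasing moves of block $j$ start at level $S_{c_j+\ell_j}$. They admit a feasible choice, and every feasible choice ends at level $S_{c_j}$. The minimum of $q_i-y^a$ in the second move is $T_j(\xi)$.*

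**Proof.** In either move put $u=q_i-y^a$. The level drops by $\sigma-\sigma'=au-by^b$, so $(u,\sigma-\sigma')\in\Lambda$. Since $au\ge\sigma-\sigma'\ge-D_N>-a$, we have $0\le u\le q_i$.

Let $u_1,u_2$ be the two values of $u$, let $\sigma''$ be the final level, and let $Q=\sum_{k\in I_j}q_k\xi_k$. Both of the points

$$(u_1+u_2,\ S_{c_j+\ell_j}-\sigma'')\qquad\text{and}\qquad(Q,\ S_{c_j+\ell_j}-S_{c_j})$$

lie in $\Lambda$. Their first coordinates lie in $[0,2q_i]$, and their second coordinates differ by at most $D_{c_j}\le\delta_i/2$. By Lemma 8 they are equal. Hence $\sigma''=S_{c_j}$ and

$$u_2\ge(Q-q_i)^+=T_j(\xi),$$

where the equality uses (2).

It remains to attain this bound. Let $J$ be a set of positions with $\sum_{k\in J}q_k\le q_i$. By (6), the choice $u=\sum_{k\in J}q_k$, $y^b=\sum_{k\in J}q_{k+1}$ lowers the level by $\sum_{k\in J}\delta_k$.

If $\xi_i=0$, remove all the ones of block $j$ in the first move and nothing in the second. If $\xi_i=1$, remove position $i$ in the first move and the other ones of the block in the second. In both cases the levels stay between zero and the ceilings, and $u_2=T_j(\xi)$. ∎

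### 4.3 Complexity and Formulations

We now choose the costs. Let

$$\Phi=A(\xi)+\sum_{i=1}^N\eta_i\,\xi_iS_{i-1}+\sum_{j=0}^\nu w_jT_j\tag{9}$$

be any function of $\mathcal C$, where $A$ is affine and $w\ge0$.

In writing move $i$, give period 3 the holding cost $h'_i=(\eta_i)^++1$ and period 1 the holding cost $h''_i=h'_i-\eta_i$. Both are positive. By (8), the least holding cost of this move is

$$\eta_i\,\xi_iS_{i-1}+h''_i\big(S_{i-1}+(1-\xi_i)\,b\,(q_{i+1}-1)\big).$$

The second term is affine in $\xi$. Since $\xi_i=y^a/q_i$ in writing move $i$, batch costs in the writing moves can represent any affine function of $\xi$ up to a constant. We choose them to cancel these terms and to add $A$.

In the second erasing move of block $j$, give $y^a$ the cost $-w_j$. Up to a constant this contributes $w_j(q_i-y^a)$. As $w_j\ge0$, its minimum is $w_jT_j(\xi)$ by Lemma 10. All other costs are zero.

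By Lemmas 9 and 10, every word occurs in a feasible solution. The cheapest solution with word $\xi$ costs $\Phi(\xi)$ plus a known constant that does not depend on $\xi$.

**Proposition 11** *With binary encoded data and time-dependent costs, $DLSB$ and $LSB$ are NP-hard when the $C_t$ take two values, which are part of the input. This holds even if the two values alternate, $m_t=d_{1n}$ for all $t$, $p=0$ and $f,h,g\ge0$.*

**Proof.** Given a graph, apply the construction to the function $\Phi$ of Corollary 7. There are $O(\nu^2)$ periods. The sizes and demands have $O(\nu^2)$ bits, and the costs are computed in polynomial time. The optimum of the restricted instance gives $\min_\xi\Phi(\xi)$, and hence the minimum in Proposition 1. Lemma 3 removes the fixings and makes the costs nonnegative, for both problems. ∎

The same conclusion holds when both sizes are available in every period, as with two types of truck. It suffices to give the unwanted type a prohibitive cost in each period.

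**Proposition 12** *For each $\nu\ge2$ there are data $d,C,m$ with two batch sizes and $n=2(\nu+1)(\nu+6)$ periods for which every linear extended formulation of the convex hull of the feasible set of $DLSB$, or of $LSB$, has at least $1.5^\nu=2^{\Omega(\sqrt n)}$ inequalities.*

**Proof.** Take the data of Section 4.2. The fixings and the equations $x_t=C_ty_t$ set valid inequalities to equality, so they define a face of either convex hull. On this face minimize the cost constructed for $\Phi=E^*$, and let $\mathcal F$ be the optimal face.

By Proposition 6, the words of the feasible solutions in $\mathcal F$ are exactly the regular words. Because $h'_i>0$, the stock in period 3 of writing move $i$ equals $\xi_iS_{i-1}$ in each of these solutions. Also $\xi_i=y^a/q_i$. On these solutions, every function of $\mathcal L$ is therefore an affine function of $(y,s)$.

In particular, the digits $z_k$ of $I_1$ and the functions $P^1_{kl}=z_kz_l$ define an affine map of $\mathcal F$ onto the correlation polytope. Passing to a face or to an affine image does not increase the number of inequalities needed in an extended formulation. Proposition 2 completes the proof. ∎

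## 5 Problems with Divisible Batch Sizes

When all powers of two are available as sizes, one batch per period is enough to realize the cone $\mathcal C$.

**Proposition 13** *With binary encoded data and time-dependent costs, $DLSB$ and $LSB$ are NP-hard when $m_t=1$ and $C_t$ is a power of two for all $t$, even if $p=0$ and $f,h,g\ge0$.*

**Proof.** The weights $\delta_i=4^i$ and $q_i=4^{N-i}$ are admissible, the left-hand side of (1) being zero. Let $B=4^{N+1}>D_N$. We build a restricted instance that realizes (9).

A period is *idle* if it has size $1$ and the fixing $y_t=0$. It is *forced* if it has size $2B$ and the fixing $y_t=1$. We use three sequences of periods, each of which leaves the net stock $\sigma$ unchanged. Their parameters $D$ and $\kappa$ are integers in $[0,2B)$, and $\gamma\ge0$ is rational.

*Test with ceiling $D$.* Take an idle period with demand $0$ and fixing $r=0$, an idle period with demand $D$ and fixing $s=0$, and a forced period with demand $2B-D$. This is feasible exactly when $0\le\sigma\le D$.

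*Convex charge.* Take an idle period with demand $\kappa$ and holding cost $\gamma$, and a forced period with demand $2B-\kappa$. The least cost is $\gamma(\sigma-\kappa)^+$.

*Concave charge.* Suppose that $0\le\sigma<2B$. Take two periods of size $2B$ with demands $2B$ and $0$, followed by a test with ceiling $2B-1$. Exactly one of the two batches must be installed. Give the first period holding cost $\gamma$ and batch cost $-\gamma\kappa$. Installing the first batch costs $\gamma(\sigma-\kappa)$, and installing the second costs nothing. The least cost is $\gamma(\sigma-\kappa)-\gamma(\sigma-\kappa)^+$.

The net stock is an affine function of $y$, so any affine function of $\sigma$ can be charged through the batch costs, up to a constant. We can thus charge any rational continuous piecewise linear function of $\sigma\in[0,2B)$ with integer breakpoints, using $O(1)$ periods per breakpoint.

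Treat the blocks $j=0,\dots,\nu$ in order. Block $j$ starts with net stock $S_{c_j}$. First add a period of size $B$ and demand $0$, and call its batch variable $\omega$. Then, for each $i\in I_j$ in turn, add a period of size $\delta_i$ and demand $0$, with batch variable $\xi_i$. The net stock is now

$$\sigma=B\omega+\delta_i\xi_i+S_{i-1}.$$

It lies in one of four disjoint subintervals of $[0,2B)$, according to the value of $(\omega,\xi_i)$. At this point charge

$$\eta_i\xi_iS_{i-1}+\begin{cases}w_jq_i(1-\omega)\xi_i&\text{if }i=c_j+1,\\ w_jq_i\,\omega\,\xi_i&\text{otherwise.}\end{cases}$$

This is affine in $\sigma$ on each of the four intervals, so it extends to a continuous piecewise linear function with at most eight integer breakpoints.

End the block with a period of size $B$ and demand $B$, followed by a test with ceiling $B-1$. The test forces the batch variable of this period to be $1-\omega$, and the net stock becomes $S_{c_j+\ell_j}$. By (2), the minimum over $\omega$ of the terms containing $w_j$ is

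$$w_j\min\Big\{q_{c_j+1}\xi_{c_j+1},\ \sum_{k=2}^{\ell_j}q_{c_j+k}\xi_{c_j+k}\Big\}=w_jT_j(\xi).$$

After the last block, add $N$ periods of sizes $\delta_1,\dots,\delta_N$ and zero cost. The last has demand $D_N$ and the others have demand $0$. Installing $1-\xi_i$ batches of size $\delta_i$ brings the net stock to zero. Finally, charge $A(\xi)$ through the batch costs.

The restricted instance has $O(\nu^2)$ periods and data of polynomial length. Its optimum is $\min_\xi\Phi(\xi)$ plus a known constant. The result follows from Corollary 7, Proposition 1 and Lemma 3. ∎

## 6 Perspectives

Together with [16], Proposition 11 determines how the complexity of $LSB$ and $DLSB$ depends on the number of batch sizes: they are polynomial with one size and NP-hard with two or more.

Large numbers are necessary for the hardness. Dynamic programming over the integer net stocks is pseudo-polynomial, so neither problem is strongly NP-hard unless P = NP. With two sizes and polynomially bounded $m_t$, the discrete problem is solved in polynomial time by recording the number of batches of each size installed so far. Both of our reductions also rely on net stocks of either sign, and they say nothing about the problems without backlogging.

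Two questions remain. First, the ratio $b/a$ of our batch sizes has a continued fraction whose length grows with $n$. Is the problem polynomial when this length is bounded? Second, our costs vary greatly over time. Does the problem with two sizes remain NP-hard when the holding cost, the backlogging cost and the cost of each type of batch are stationary?

## References

[1] A. Akbalik and C. Rapine. The single item uncapacitated lot-sizing problem with time-dependent batch sizes: NP-hard and polynomial cases. *European J. Oper. Res.*, 229:353–363, 2013.

[2] T. Badics and E. Boros. Minimization of half-products. *Mathematics of Operations Research*, 23:649–660, 1998.

[3] G. Bitran and H. Yanasse. Computational complexity of the capacitated lot size problem. *Management Science*, 28, 1982.

[4] M. Conforti, M. Di Summa, and L.A. Wolsey. The mixing set with divisible capacities. In *Proceedings of IPCO*, 2008.

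[5] P.J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

[6] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[7] M. Florian, J.K. Lenstra, and A.H.G. Rinnooy Kan. Deterministic production planning: Algorithms and complexity. *Management Science*, 26:669–679, 1980.

[8] M.R. Garey, D.S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1:237–267, 1976.

[9] K. Heeger and D. Hermelin. Minimizing the weighted number of tardy jobs is W[1]-hard. arXiv:2401.01740, 2024.

[10] W. Jaruphongsa, S. Çetinkaya, and C.-Y. Lee. A dynamic lot-sizing model with multi-mode replenishments: Polynomial algorithms for special cases with dual and multiple modes. *IIE Transactions*, 37:453–467, 2005.

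[11] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry*, 53:397–401, 2015.

[12] E. Koca, H. Yaman, and M.S. Aktürk. Lot sizing with piecewise concave production costs. *INFORMS Journal on Computing*, 26:767–779, 2014.

[13] E.-M. Mehiri, N. Absi, and E. Suzanne. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559, 2026.

[14] D. Nguyen and I. Pak. Short Presburger arithmetic is hard. In *Proceedings of FOCS*, 2017.

[15] Y. Pochet and L.A. Wolsey. Lot-sizing with constant batches: Formulation and valid inequalities. *Mathematics of Operations Research*, 18:767–785, 1993.

[16] M. Van Vyve. Algorithms for single item constant capacity lotsizing problems. CORE Discussion Paper 2003/7, 2003. Journal version: Algorithms for single-item lot-sizing problems with constant batch size. *Mathematics of Operations Research*, 32:594–613, 2007.

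[17] M. Van Vyve. Linear-programming extended formulations for the single-item lot-sizing problem with backlogging and constant capacity. *Mathematical Programming*, 108:53–77, 2006.
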